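# Repaying Envy with Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender that learns from early users and passes the benefit to later ones makes its recurring users unequal. In the model of Ben-Porat, Gafni and Markovetzki, random arrival creates envy of order $\sqrt T$ over $T$ rounds. Withholding good options from lucky users reduces envy, but does not help the unlucky. We ask whether envy can instead be *repaid*, without money and without influencing arrivals. For identically distributed continuous rewards, the answer changes between two and three agents. With two agents, the worst-off falls $\Omega(\sqrt T)$ short of her share of the optimal welfare under every algorithm. With three or more, small shifts in the exploration thresholds transfer reward almost without waste, and the shortfall drops to $\Theta(\ln T)$. Likewise, keeping envy below $C$ in every round costs $\Theta(1/C)$ welfare per round with two agents, and $\Theta(1/C^2)$ with three or more. We determine all four leading constants. The last is governed by the principal Dirichlet eigenvalue of the set of low-envy reward vectors.

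## 1 Introduction

Explore-and-exploit systems let some users pay for information that others enjoy. A driver sent down an untested road takes a risk, and those who set out after her benefit. Ben-Porat, Gafni and Markovetzki [1] model this with agents who return every round and arm rewards that stay fixed within a round. They show that even a uniformly random arrival order lets cumulative rewards drift apart, and call the gap *envy*.

They study two remedies. One nudges the arrival order, which a system cannot always do. The other, designed for two agents, forgoes beneficial pulls that might create too much envy. But low envy is easy to achieve by making everyone worse off. An envious user wants to know something else:

> *Can the system raise its worst-off agent to her share of the optimal welfare, using only its choice of arms?*

This requires moving reward between agents, and the model has neither payments nor scarce goods to reassign. We show that exploration can do the job. When the system is nearly indifferent about opening another arm, the current agent's expected loss nearly equals the gain of those behind her. Deciding such cases against the well-off is an almost free transfer. It takes three agents: one to reveal the first arm, one to explore, and one to benefit.

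### 1.1 Our Contribution

We consider $N$ agents, uniform arrival, and $K\ge2$ identically distributed arms with a positive continuous density. Two explicit numbers summarize an instance. The variance $\sigma^2$ measures how fast the socially optimal algorithm creates envy. The curvature $\kappa$ measures how cheaply reward can be transferred, and is positive exactly when $N\geq3$. We obtain the following optimal values, each up to a factor $1+o(1)$.

| | $N=2$ | $N\ge3$ |
|---|---|---|
| Shortfall of the worst-off agent after $T$ rounds | $\sigma\sqrt{T/\pi}$ | $\dfrac{(N-1)\sigma^2}{2N\kappa}\ln T$ |
| Welfare lost per round if envy may never exceed $C$ | $\dfrac{\sigma^2}{C}$ | $\dfrac{\sigma^4\lambda_N}{2\kappa C^2}$ |

Here $\lambda_N$ is the principal Dirichlet eigenvalue of the polytope $\{y:\sum_iy_i=0,\ \max_i y_i-\min_i y_i<1\}$.

Section 4 attains the logarithmic bound with a simple threshold algorithm whose final expected envy is $O(1)$. It also traces the tradeoff between constant and $\sqrt T$ envy: tolerating final envy $T^\beta$ saves exactly a $2\beta$ fraction of the welfare loss. Section 5 treats almost-sure caps. Section 6 treats two agents, and shows that anonymous algorithms face the $\sqrt T$ barrier for every $N$. Section 7 extends the $O(\ln T)$ and $O(1/C^2)$ guarantees to non-identical arms.

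### 1.2 Related Work

The closest work is [1]. Its welfare analysis of envy covers two agents and two uniform arms. There, its algorithm EFC loses at most $1/16$ per round when $C=1$, and is conjectured to lose at most $1/(16C)$ in general. Larger populations are left to future work, and the worst-off agent's reward is not studied. We show that the optimum for their instance is asymptotically $1/(24C)$, and that a third agent changes the exponent.

In fair division, Benadè et al. [2] bound the envy created by allocating goods online, and Onyeze et al. [3] trade envy against efficiency for a replenished resource. In the bandit literature, Jung et al. [4] study free riding on exploration, and Baek and Farias [5] divide its expected cost among groups. Our agents are symmetric, so expected costs are already equal and the difficulty lies in realized rewards. A single round with equal weights is Feynman's restaurant problem, whose decreasing thresholds are known [6]. We need its weighted version, to second order.

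Our techniques borrow from two other areas. Logarithmic regret is familiar in online allocation with continuous values [7, 8], and fairness regularizers are treated in [9, 10]. From this literature we take the idea of spreading the current imbalance over the remaining rounds. Lower bounds through Bellman inequalities appear in [11]. In those models a resource is assigned directly, whereas here the existence of a cheap transfer is the issue.

Inverse-square tradeoffs appear in the power–delay problem of Berry and Gallager [12]. The link between quadratic control of a diffusion and a principal eigenvalue, through a logarithmic transform, goes back to Holland [13] and Fleming [14]. We use this link to choose potentials, and prove the bounds directly for the discrete process.

## 2 Model

We use the identity-aware model of [1, Section 5], with $N\ge2$ agents, $K\ge2$ arms and $T$ rounds.

**Arrival order.** Each round has $N$ sessions, one per agent. The order is uniformly random and independent across rounds. The subscript $(q)$ refers to the agent in session $q$.

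**Arms.** In each round, arm $a_j$ draws an independent value $X_j\sim F$, and every pull of $a_j$ in that round pays $X_j$. The first pull *opens* the arm. We assume that $F$ has a continuous, strictly positive density $f$ on $[0,1]$. Write $\mu=\mathbb E[X]$ and $m(v)=\mathbb E[(X-v)^+]$ for $X\sim F$.

**Algorithms.** An algorithm pulls one arm per session. It knows $F$, $T$, the past and the current agent's identity, and may randomize. It is *anonymous* if it ignores identities. A *policy* is a rule for a single round. Conditional on the first $t-1$ rounds, an algorithm follows some policy in round $t$. We write $\mathbb E_t$ for this conditional expectation.

**Rewards and envy.** Let $R_i^t$ be agent $i$'s cumulative reward, and let $\mathcal E^t=\max_iR_i^t-\min_iR_i^t$ be the envy. Let $W^*$ be the optimal expected welfare of one round. The *loss* and the *shortfall of the worst-off* are
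$$\mathrm{Loss}_T=W^*T-\mathbb E\sum_iR_i^T,\qquad \mathrm{Short}_T=\frac{W^*T}{N}-\mathbb E\min_iR_i^T .$$
They satisfy
$$\mathrm{Loss}_T+\mathbb E[\mathcal E^T]\le N\cdot\mathrm{Short}_T\le \mathrm{Loss}_T+(N-1)\mathbb E[\mathcal E^T].\tag{1}$$
The *price of the cap $C$* is $P(C)=\limsup_{T\to\infty}\frac1T\inf\mathrm{Loss}_T$. The infimum ranges over algorithms with $\mathcal E^t\le C$ almost surely for all $t\le T$.

**Further notation.** Let $\mathcal X=\{x\in\mathbb R^N:\sum_ix_i=0\}$, with Euclidean norm $|\cdot|$ and dimension $d=N-1$. Let $x^t$ be the orthogonal projection of $R^t$ on $\mathcal X$, and let $\xi$ be that of one round's reward vector $r$. Then $|\xi|\le\sqrt N$ and $\mathcal E^t/2\le|x^t|\le\sqrt N\mathcal E^t$. For a policy $\pi$, define
$$\ell(\pi)=W^*-\mathbb E\sum_ir_i\geq0,\qquad b(\pi)=\mathbb E[\xi],\qquad S(\pi)=\mathbb E[\xi\xi^\top].$$
Thus $\mathrm{Loss}_T=\mathbb E\sum_t\ell_t$, where $\ell_t$ is the loss of the policy in round $t$. Asymptotic notation treats $N$, $K$, $F$ and any accuracy parameter $\varepsilon$ as fixed.

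### 2.1 Example

Take $N=3$ and two uniform arms, and suppose the first agent receives $v$. Opening $a_2$ in the second session changes the second agent's expected reward by $\frac12-v$ and the third's by $\frac12(1-v)^2$. The socially optimal threshold is therefore $\theta=2-\sqrt2$. Raising it by a small $\tau$ moves about $0.086\tau$ from the second agent to the third, and destroys only about $0.71\tau^2$ of welfare. Without the third agent, changing the optimal threshold harms the second agent and helps nobody.

## 3 Transfers within a Round

Give agent $i$ the weight $w_i=1+p_i$, where $p\in\mathcal X$. Since $\sum_iw_ir_i=\sum_ir_i+p\cdot\xi$, the optimal weighted welfare is $W^*+H(p)$, where
$$H(p)=\max_\pi\{p\cdot b(\pi)-\ell(\pi)\}.$$
The maximum is attained, by backward induction. The function $H$ is convex and $H(0)=0$. It is nonnegative because an optimal anonymous policy has $b=0$ and $\ell=0$.

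Let $W_q=N-\sum_{s\le q}w_{(s)}$ be the weight of the agents still to come after session $q$, and set
$$G_q(v)=w_{(q)}(\mu-v)+W_q\,m(v).$$
The *threshold policy* $\pi_p$ acts as follows in session $q$, where $v$ is the best value seen in the round (initially $0$). If an unopened arm remains and $G_q(v)>0$, it opens one. Otherwise, it pulls the best opened arm.

As the arms are i.i.d., we may assume that every policy opens them in the order $a_1,a_2,\dots$. Put $J=\min\{N,K\}$, $M_0=0$ and $M_j=\max\{X_1,\dots,X_j\}$.

**Proposition 1.** *For all small enough $|p|$, the policy $\pi_p$ attains $H(p)$, and*
$$W^*+H(p)=\sum_{j=1}^J\mathbb E\big[G_j(M_{j-1})^+\big].$$

*Proof.* Let $\bar v<1$ solve $v-\mu=2Nm(v)$. Let $m_0=m(\bar v)>0$, and assume $|p|\le m_0/8$. All weights are then at least $\frac12$, and each $G_q$ is strictly decreasing.

If $G_q(v)>0$, then $v<\bar v$, so $m(v)\ge m_0$. For $j<q$ we have $W_j-W_q\ge\frac12$ and $|w_{(j)}-w_{(q)}|\le2|p|$. Hence
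$$j<q\ \text{ and }\ G_q(v)>0\quad\Longrightarrow\quad G_j(v)\ge G_q(v)+m_0/4.\tag{2}$$

Fix any policy, and let $v_q$ be the best value seen after session $q$. Define $Z_q=\sum_{s\le q}w_{(s)}r_{(s)}+W_qv_q$. Then $Z_0=0$, $Z_N$ is the weighted welfare, and
$$Z_q-Z_{q-1}=w_{(q)}(r_{(q)}-v_{q-1})+W_q(v_q-v_{q-1}).\tag{3}$$
If session $q$ opens an arm, this increment has conditional mean $G_q(v_{q-1})$. Writing $q_j\ge j$ for the session that opens $a_j$, we get
$$\mathbb E[Z_N]=\mathbb E\Big[\sum_{j\text{ opened}}G_{q_j}(M_{j-1})-\sum_{q\text{ repeats an arm}}w_{(q)}(v_{q-1}-r_{(q)})\Big].\tag{4}$$
By (2), $G_{q_j}(M_{j-1})\le G_j(M_{j-1})^+$, so the claimed sum is an upper bound.

Also by (2), $G_j(M_{j-1})>0$ implies $G_i(M_{i-1})>0$ for all $i<j$, and $\pi_p$ never resumes opening once it stops. Thus $\pi_p$ opens $a_j$ exactly when $G_j(M_{j-1})>0$, and does so in session $j$. It repeats only the best arm, so it attains the bound. ∎

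In particular, $\pi_0$ is socially optimal. Since it is anonymous, $S(\pi_0)$ is permutation invariant, and equals $\sigma^2I$ on $\mathcal X$ for some $\sigma>0$. Equivalently, the reward discrepancy $\Delta=r_1-r_2$ has variance $2\sigma^2$ under $\pi_0$.

Let $g_j(v)=\mu-v+(N-j)m(v)$ be $G_j$ at $p=0$, and let $\theta_j\in[\mu,1)$ be its root. For $j\geq2$, let $f_j=(j-1)F^{j-2}f$ be the density of $M_{j-1}$. Define
$$\kappa=\frac1{N-1}\sum_{j=2}^J\frac{(N-j)(N-j+1)\,m(\theta_j)^2f_j(\theta_j)}{1+(N-j)(1-F(\theta_j))}.$$
The term $j=2$ shows that $\kappa>0$ when $N\ge3$. For $N=2$ we have $\kappa=0$.

**Proposition 2.** *As $p\to0$, $H(p)=\frac\kappa2|p|^2+o(|p|^2)$ and $p\cdot b(\pi_p)\ge(\kappa-o(1))|p|^2$.*

*Proof.* The term $j=1$ in Proposition 1 is the constant $N\mu$. Fix $j\ge2$ and an arrival order, and put $n=N-j$. Then $G_j=g_j+e$, where
$$e(v)=p_{(j)}(\mu-v)+m(v)\sum_{q>j}p_{(q)}.$$
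Both $e$ and $e'$ are $O(|p|)$, and $g_j'=-1-n(1-F)$. So the root of $G_j$ is $\theta_j+e(\theta_j)/|g_j'(\theta_j)|+o(|p|)$.

The function $G_j^+-g_j^+-e\,\mathbb 1\{g_j>0\}$ equals $|G_j|$ between the two roots and vanishes elsewhere. Its integral against $f_j$ is therefore
$$\frac{f_j(\theta_j)\,e(\theta_j)^2}{2|g_j'(\theta_j)|}+o(|p|^2).$$

Now average over the order. The linear term vanishes because $\mathbb E[p_{(q)}]=0$. Since $g_j(\theta_j)=0$, we have $e(\theta_j)=m(\theta_j)\big(\sum_{q>j}p_{(q)}-np_{(j)}\big)$. Using $\mathbb E[p_{(q)}^2]=|p|^2/N$ and $\mathbb E[p_{(q)}p_{(s)}]=-|p|^2/(N(N-1))$ for $q\ne s$,
$$\mathbb E[e(\theta_j)^2]=m(\theta_j)^2\,\frac{n(n+1)}{N-1}\,|p|^2.$$
Summing over $j$ proves the expansion.

Finally, for $\tau\in(0,1)$ we have $H((1-\tau)p)\ge H(p)-\tau\,p\cdot b(\pi_p)$. This gives $\liminf_{p\to0} p\cdot b(\pi_p)/|p|^2\ge\kappa(1-\tau/2)$. Let $\tau\to0$. ∎

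An algorithm might also try to create less envy in the first place. The next proposition, proved in Appendix A, shows that a nearly optimal policy cannot do so.

**Proposition 3.** *$S(\pi)\to\sigma^2I$ as $\ell(\pi)\to0$, uniformly over policies.*

Any policy attaining $H(p)$ has $\ell\le p\cdot b\le\sqrt N|p|$, so Proposition 3 applies to it as $p\to0$. Our lower bounds use the following consequence.

**Lemma 1.** *For every $\varepsilon>0$ there is $\delta>0$ such that every policy, every $|p|\le\delta$, and every symmetric operator $Q$ on $\mathcal X$ with $\|Q\|\le\delta$ satisfy*
$$(1+\varepsilon)\ell-p\cdot b+\tfrac12\mathbb E[\xi^\top Q\xi]\ \ge\ -(1+\varepsilon)\tfrac\kappa2|p|^2+\tfrac{\sigma^2}2\operatorname{tr}Q-\varepsilon\|Q\|.$$

*Proof.* For small $\delta$, Proposition 2 gives $\ell-p\cdot b\ge-H(p)\ge-(1+\varepsilon)\frac\kappa2|p|^2$. It remains to bound $\frac12\operatorname{tr}(Q(S-\sigma^2I))$ from below. By Proposition 3, it is at least $-\varepsilon\|Q\|$ whenever $\ell\le\ell_0$, for some $\ell_0>0$. Otherwise it is at least $-N\delta\ge-\varepsilon\ell$, provided $\delta\le\varepsilon\ell_0/N$. ∎

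## 4 Repaying Envy by the Horizon

In this section and the next, $N\ge3$. Let
$$\Gamma=\frac{(N-1)\sigma^2}{2\kappa}.$$
Both bounds use the Huber potential
$$\Psi_{\alpha,\rho}(x)=\max_{p\in\mathcal X,\ |p|\le\rho}\Big\{-p\cdot x-\frac\alpha2|p|^2\Big\}.$$
The maximizer is $p=-x/\max\{\alpha,|x|/\rho\}$. The potential is convex, and its gradient $-p$ is $1/\alpha$-Lipschitz. It lies between $0$ and $\rho|x|$, and equals $|x|^2/(2\alpha)$ when $|x|\le\alpha\rho$.

### 4.1 Upper Bound

> **Algorithm 1 (Repay).** Input: horizon $T$, parameters $k,\rho>0$, and an integer $h\ge1$.
>
> For $t=1,\dots,T$:
> 1. Set $s_t=T-t+h$.
> 2. Set $p=-x^{t-1}/\max\{ks_t,\ |x^{t-1}|/\rho\}$.
> 3. Play $\pi_p$.

An agent who is ahead gets a lower weight, so she explores somewhat more readily, and others explore somewhat less on her behalf. The algorithm is explore-first in the sense of [1], and never repeats an arm it knows to be inferior.

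**Theorem 1.** *Fix $\varepsilon\in(0,1)$. With suitable parameters, Algorithm 1 achieves either of the following.*

1. *$\mathbb E[\mathcal E^T]=O(1)$ and $\mathrm{Loss}_T\le\frac{1+\varepsilon}{1-\varepsilon}\Gamma\ln T+O(1)$.*
2. *For any given $\beta\in(0,\frac12)$, $\mathbb E[\mathcal E^T]=o(T^\beta)$ and $\mathrm{Loss}_T\le\frac{1+\varepsilon}{1-\varepsilon}(1-2\beta+o(1))\Gamma\ln T$.*

*Proof.* Set $k=(1-\varepsilon)\kappa$. By Propositions 1–3, we can choose $\rho$ so that, for $|p|\le\rho$, the policy $\pi_p$ attains $H(p)$ and
$$H(p)\ge\tfrac k2|p|^2,\qquad p\cdot b\ge(1-\tfrac\varepsilon2)\kappa|p|^2,\qquad\mathbb E|\xi|^2\le(1+\varepsilon)d\sigma^2.\tag{5}$$

**Step 1: Welfare.** Let $U_t=\Psi_{ks_t,\rho}(x^t)$, so $U_0=0$. Smoothness and the definition of $\Psi$ give, respectively,
$$U_t\le\Psi_{ks_t,\rho}(x^{t-1})-p\cdot\xi+\frac{|\xi|^2}{2ks_t},\qquad U_{t-1}\ge\Psi_{ks_t,\rho}(x^{t-1})-\frac k2|p|^2.$$
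Since $\ell_t-p\cdot b=-H(p)$, the inequalities (5) yield
$$\ell_t+\mathbb E_t[U_t-U_{t-1}]\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\Gamma}{s_t}.$$
Summing over rounds,
$$\mathrm{Loss}_T+\mathbb E[U_T]\le\frac{1+\varepsilon}{1-\varepsilon}\,\Gamma\,\big(1+\ln(1+T/h)\big).\tag{6}$$

**Step 2: Constant envy.** Take $h=1$ and let $Y_t=|x^t|-k\rho(T-t)$. If $Y_{t-1}\ge B>0$, then $|x^{t-1}|\geq B$ and $p=-\rho x^{t-1}/|x^{t-1}|$. From $|x+\xi|\le|x|+x\cdot\xi/|x|+|\xi|^2/(2|x|)$ and (5),
$$\mathbb E_t[Y_t-Y_{t-1}]\le-(1-\tfrac\varepsilon2)\kappa\rho+\frac N{2B}+k\rho\le-\frac{\varepsilon\kappa\rho}4$$
for a large constant $B$.

We now use Hajek's exponential drift argument [15]. The increments of $Y$ are bounded, so there are $\gamma,\gamma'\in(0,1)$ with $\mathbb E_t[e^{\gamma(Y_t-Y_{t-1})}]\le1-\gamma'$ whenever $Y_{t-1}\ge B$. Therefore
$$\mathbb E[e^{\gamma Y_t}]\le(1-\gamma')\mathbb E[e^{\gamma Y_{t-1}}]+O(1).$$
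Since $Y_0\le0$ and $Y_T=|x^T|$, we get $\mathbb E[e^{\gamma|x^T|}]=O(1)$. Together with (6), this proves the first part.

**Step 3: Polynomial envy.** Take $h=\lceil T^{2\beta}/\ln^4T\rceil$. The loss bound follows from (6). For large $T$, testing $\Psi$ with a vector of norm $h^{-1/2}\le\rho$ gives $U_T\ge|x^T|/\sqrt h-k/2$. So (6) also gives $\mathbb E|x^T|=O(\sqrt h\ln T)=o(T^\beta)$. ∎

### 4.2 Lower Bound

**Theorem 2.** *Fix $\beta\in(0,\frac12)$. Every algorithm with $\mathbb E[\mathcal E^T]\le T^\beta$ has $\mathrm{Loss}_T\ge(1-2\beta-o(1))\Gamma\ln T$.*

*Proof.* We may assume $\mathrm{Loss}_T\le\Gamma\ln T$. Fix $0<\varepsilon<d\sigma^2/2$ and take $\delta$ from Lemma 1. Set $\rho=\delta T^{-\beta}$ and $k=(1+2\varepsilon)\kappa$. Choose a constant integer $h$ with $kh\ge1/\delta$ and $k(\frac h{h+1})^2\ge(1+\varepsilon)\kappa$. Define $s_t$ and $U_t$ as before, now along the run of the given algorithm.

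**Step 1: One round.** Write $x=x^{t-1}$ and $s=s_t$. Let $p$ and $p'$ be the maximizers in $\Psi_{ks,\rho}(x)$ and $\Psi_{k(s+1),\rho}(x)$. Then $|p'|\ge\frac s{s+1}|p|$, so
$$\Psi_{ks,\rho}(x)-U_{t-1}\ge\tfrac k2|p'|^2\ge(1+\varepsilon)\tfrac\kappa2|p|^2.$$
Let $A_t$ be the event $|x|\le ks\rho-\sqrt N$. On $A_t$ the next step stays in the quadratic region of $\Psi_{ks,\rho}$, and off $A_t$ we use convexity. In both cases,
$$U_t\ge\Psi_{ks,\rho}(x)-p\cdot\xi+\mathbb 1_{A_t}\frac{|\xi|^2}{2ks}.$$
Lemma 1 with $Q=\mathbb 1_{A_t}I/(ks)$ now gives
$$(1+\varepsilon)\ell_t+\mathbb E_t[U_t-U_{t-1}]\ge\mathbb 1_{A_t}\frac{d\sigma^2/2-\varepsilon}{ks_t}\ge0.\tag{7}$$

**Step 2: The event $A_t$ is likely.** We have $\mathbb E[U_T]\le\rho\,\mathbb E|x^T|\le\delta\sqrt N$. Summing (7) from $t$ to $T$ shows that $\mathbb E[U_{t-1}]=O(\ln T)$, uniformly in $t$.

Suppose $s\ge T^{2\beta}\ln^2T$ and $T$ is large. Off $A_t$ we have $|x|\ge ks\rho/2$. Testing $\Psi$ with a vector of norm $\rho/4$ then gives
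$$U_{t-1}\ge\frac{ks\rho^2}{16}\ge\frac{k\delta^2\ln^2T}{16}.$$
By Markov's inequality, $\Pr(A_t)=1-O(1/\ln T)$.

**Step 3: Summation.** Over these rounds, $\sum1/s_t=(1-2\beta-o(1))\ln T$. Summing (7) over all rounds,
$$(1+\varepsilon)\mathrm{Loss}_T+\delta\sqrt N\ge\frac{d\sigma^2/2-\varepsilon}{(1+2\varepsilon)\kappa}(1-2\beta-o(1))\ln T.$$
Let $\varepsilon\to0$. ∎

**Corollary 1.** *For $N\ge3$, the optimal value of $\mathrm{Short}_T$ is $(1+o(1))\frac\Gamma N\ln T$.*

*Proof.* The upper bound follows from Theorem 1 and (1). Conversely, by (1), an algorithm with logarithmic shortfall has logarithmic expected envy. So Theorem 2 applies for every $\beta\in(0,\frac12)$, and $N\cdot\mathrm{Short}_T\ge\mathrm{Loss}_T$. ∎

In the example of Section 2.1, $\sigma^2\approx0.0302$ and $\kappa\approx0.00520$. The optimal shortfall is asymptotically about $1.94\ln T$.

## 5 Bounding Envy in Every Round

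Algorithm 1 settles accounts only at the horizon. We now require $\mathcal E^t\le C$ at all times. This confines $x^t/C$ to the closure of
$$\Omega=\{y\in\mathcal X:\max_iy_i-\min_iy_i<1\},$$
which is a regular hexagon for $N=3$ and a rhombic dodecahedron for $N=4$.

We use standard facts about the Laplacian [16, Chapters 3 and 8]. Every bounded domain has a principal Dirichlet eigenvalue $\lambda>0$. Its eigenfunction $\varphi$ is smooth and positive inside the domain, with $\operatorname{tr}D^2\varphi=-\lambda\varphi$. Enlarging the domain cannot increase $\lambda$, and dilating it by $c$ divides $\lambda$ by $c^2$. If the boundary is smooth, then $\varphi$ is smooth up to it, and there $\varphi=0$ and $\nabla\varphi\ne0$. Let $\lambda_N$ be the eigenvalue of $\Omega$.

**Theorem 3.** *For $N\ge3$, $\displaystyle\lim_{C\to\infty}C^2P(C)=\frac{\sigma^4\lambda_N}{2\kappa}$.*

### 5.1 Upper Bound

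Transfers work only in expectation, so an almost-sure cap needs a fallback. We construct one in Appendix B.

**Proposition 4 (Reset).** *From any state with envy $E>2$, an algorithm can reach envy at most $2$ in $O(E)$ expected rounds, while almost surely keeping envy at most $E+\frac14$.*

*Proof of the upper bound in Theorem 3.* We take the weights from the gradient of a potential, and make the potential large enough near the boundary to pay for a reset.

**Step 1: The potential.** Fix a small $\varepsilon>0$. For a large integer $n$, the smooth convex domain
$$\Omega'=\Big\{y\in\mathcal X:\sum_{i<j}(y_i-y_j)^{2n}<(1-\varepsilon/2)^{2n}\Big\}$$
lies between $(1-\varepsilon)\Omega$ and $(1-\varepsilon/2)\Omega$. Let $\lambda'\le\lambda_N/(1-\varepsilon)^2$ be its eigenvalue, and let $\varphi$ be its eigenfunction with maximum $1$. There is $\gamma>0$ such that $|\nabla\varphi|\ge\gamma$ wherever $\varphi\le\gamma$.

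For $\eta>0$, put
$$a=\frac{\sigma^2}\kappa,\qquad z=\frac\eta\varphi,\qquad\omega=2z+2z^2,\qquad u=a(-\ln\varphi+2z+z^2)\ge0.$$
Differentiation gives
$$\nabla u=-a(1+\omega)\frac{\nabla\varphi}\varphi,\qquad\operatorname{tr}D^2u=a(1+2\omega+2z^2)\frac{|\nabla\varphi|^2}{\varphi^2}+a(1+\omega)\lambda'.$$
Since $2z^2\le\omega^2/2$,
$$\frac{\sigma^2}2\operatorname{tr}D^2u-\frac\kappa2|\nabla u|^2\le\frac{\sigma^4}{2\kappa}\Big(\lambda'+\lambda'\omega-\frac{\omega^2|\nabla\varphi|^2}{2\varphi^2}\Big).\tag{8}$$

Where $\varphi\le\gamma$, maximizing over $\omega$ bounds the sum of the last two terms by $\lambda'^2\varphi^2/(2\gamma^2)$. This is at most $\varepsilon$ when $\varphi\le\varphi_1$, for some $\varphi_1\in(0,\gamma]$ independent of $\eta$. Fix $\eta$ so small that $\lambda'\omega\le\varepsilon$ where $\varphi\ge\varphi_1$. The right side of (8) is then everywhere at most
$$\Lambda'=\frac{\sigma^4(\lambda'+\varepsilon)}{2\kappa}.$$

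**Step 2: The algorithm.** Let $\Phi(x)=u(x/C)$. Call $x$ *active* if $x/C\in\Omega'$ and $\varphi(x/C)\ge C^{-2/3}$. At an active state, play one round of a policy attaining $H(p)$, where $p=-\nabla\Phi(x)$. At any other state, perform a complete reset. Call either action a *move*.

Along the segment from $x/C$ to $(x+\xi)/C$, the function $\varphi$ changes by $O(1/C)$. For active $x$ and large $C$, it therefore stays within a factor $2$ of its initial value, and the segment stays in $\Omega'$. Hence resets begin with envy at most $(1-\varepsilon/2)C$, and the cap is never violated.

We claim that, for large $C$, every move satisfies
$$\mathbb E[\text{loss during the move}+\text{change in }\Phi]\le(\Lambda'+\varepsilon)/C^2,\tag{9}$$
conditionally on the past. At an active state, Taylor's theorem expresses the left side as
$$-H(p)+\tfrac12\mathbb E[\xi^\top D^2\Phi(\tilde x)\xi],\tag{10}$$
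where $\tilde x$ lies between $x$ and $x+\xi$.

**Step 3: Active states near the boundary.** Write $\varphi=\varphi(x/C)$, and suppose $C^{-2/3}\le\varphi\le\varphi_2$ for a constant $\varphi_2\le\gamma$. Then $|p|\ge c_1C^{-1}\varphi^{-3}$, and the second term of (10) is at most $c_2C^{-2}\varphi^{-4}$. Here and below, the constants $c_i>0$ do not depend on $C$ or $\varphi_2$.

Proposition 2 and convexity give $H(p)\ge c_3\min\{|p|^2,|p|\}$ for all $p$. Thus
$$H(p)\ge c_4C^{-2}\varphi^{-4}\min\{\varphi^{-2},C\varphi\}\ge c_4C^{-2}\varphi^{-4}\min\{\varphi_2^{-2},C^{1/3}\}.$$
Fixing $\varphi_2$ small enough makes (10) nonpositive for all large $C$.

**Step 4: The remaining states.** Where $\varphi\ge\varphi_2/2$, the first three derivatives of $u$ are bounded. So at states with $\varphi\ge\varphi_2$ we have $p=O(1/C)$. By Propositions 2 and 3, expression (10) equals $C^{-2}$ times the left side of (8), up to a uniform $o(C^{-2})$. This proves (9) for active states.

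A reset starts with $\Phi\ge a\eta^2C^{4/3}$ and ends at an active state with $\Phi=O(1)$. Its expected loss is $O(C)$, so it satisfies (9) as well.

**Step 5: Summation.** Let the algorithm run indefinitely. Its first $T$ moves cover at least $T$ rounds, and both $\ell_t$ and $\Phi$ are nonnegative. Hence
$$\mathrm{Loss}_T\le(\Lambda'+\varepsilon)T/C^2+u(0).$$
Divide by $T$, and let $T\to\infty$, $C\to\infty$ and $\varepsilon\to0$ in this order. ∎

### 5.2 Lower Bound

*Proof of the lower bound in Theorem 3.* Fix $\eta>0$ and $\varepsilon\in(0,1)$. Let $\varphi$ now be the eigenfunction of $(1+\eta)\Omega$, and put $u=-\frac{\sigma^2}{(1+\varepsilon)\kappa}\ln\varphi$. Direct computation gives
$$\frac{\sigma^2}2\operatorname{tr}D^2u-(1+\varepsilon)\frac\kappa2|\nabla u|^2=\frac{\sigma^4\lambda_N}{2\kappa(1+\varepsilon)(1+\eta)^2}=:\Lambda''.$$
On the convex set $\overline\Omega$, the function $u$ and its first three derivatives are bounded by some $B_\eta$ independent of $\varepsilon$.

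Take any algorithm that respects the cap, and let $\Phi(x)=u(x/C)$. Apply Taylor's theorem and Lemma 1 with $p=-\nabla\Phi(x^{t-1})$ and $Q=D^2\Phi(x^{t-1})$. For large $C$,
$$(1+\varepsilon)\ell_t+\mathbb E_t[\Phi(x^t)-\Phi(x^{t-1})]\ge\frac{\Lambda''-\varepsilon B_\eta}{C^2}-O(C^{-3}).$$
Since $\Phi$ is bounded along the run, averaging over $t$ gives $(1+\varepsilon)\liminf_{C\to\infty}C^2P(C)\ge\Lambda''-\varepsilon B_\eta$. Let $\varepsilon\to0$, and then $\eta\to0$. ∎

## 6 Two Agents and Anonymous Algorithms

Suppose $N=2$. An agent expects $\mu$ when she is first, and at most $\mu+m(\mu)$ when she is second. So no policy gives either agent more than $W^*/2$ in expectation. The two deficits are nonnegative and sum to $\ell$, whence
$$|\mathbb E[\Delta]|\le\ell.\tag{11}$$
Each unit of expected correction thus costs a full unit of welfare. For any $N$, anonymous policies also satisfy (11), because they have $\mathbb E[\Delta]=0$.

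**Theorem 4.** *If $N=2$, or if the algorithm is anonymous, then*
$$\mathrm{Loss}_T+\mathbb E[\mathcal E^T]\ge(2-o(1))\,\sigma\sqrt{T/\pi}.$$
*For $N=2$, the optimal shortfall is $(1+o(1))\sigma\sqrt{T/\pi}$, and playing $\pi_0$ throughout attains it.*

*Proof.* We may assume $\mathrm{Loss}_T=O(\sqrt T)$. Let $L_T=\sum_t(\Delta^t-\mathbb E_t[\Delta^t])$, where $\Delta^t$ is the discrepancy in round $t$. By (11), $\mathbb E|L_T|\le\mathbb E[\mathcal E^T]+\mathrm{Loss}_T$.

The expected fraction of rounds with $\ell_t>T^{-1/4}$ tends to zero. By Proposition 3 and (11), the average conditional variance of the increments of $L_T$ therefore tends to $2\sigma^2$ in probability. For martingale arrays with bounded increments, this implies $L_T/\sqrt T\Rightarrow\mathcal N(0,2\sigma^2)$ [17, Chapter 3]. Hence $\liminf\mathbb E|L_T|/\sqrt T\ge2\sigma/\sqrt\pi$.

Under $\pi_0$ with $N=2$, the loss is zero and $\mathcal E^T=|L_T|$. The second moments of $L_T/\sqrt T$ are bounded, so its absolute mean converges to $2\sigma/\sqrt\pi$. Apply (1). ∎

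**Theorem 5.** *For $N=2$, $\lim_{C\to\infty}C\,P(C)=\sigma^2$.*

We prove this in Appendix C. For uniform arms $2\sigma^2=1/12$, so $P(C)\sim1/(24C)$.

## 7 Extension: Non-identical Arms

The rates for $N\ge3$ remain achievable when the arms differ.

**Theorem 6.** *Let $N\ge3$, and let each arm have its own continuous, strictly positive density on $[0,1]$. Then some algorithm has $\mathbb E[\mathcal E^T]=O(1)$ and $\mathrm{Short}_T=O(\ln T)$. Moreover, $P(C)=O(1/C^2)$.*

*Proof.* We first show that $H(p)\ge c|p|^2$ near $0$, for some $c>0$.

Take a deterministic anonymous optimal policy $\pi^*$, and name its first arm $a_1$. Define $\mu_j$ and $m_j$ for each arm as before. For $j\ge2$, the decreasing function $\mu_j-v+(N-2)m_j(v)$ has its root in $(\mu_j,1)$, since $N\ge3$. Let $\theta$ be the largest of these roots, and suppose it belongs to $a_2$.

If $X_1\ge\theta$, every later increment (3) with $p=0$ has nonpositive conditional mean. So we may assume that $\pi^*$ then pulls $a_1$ for the rest of the round.

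Given $p$, let $i$ minimize $p_i$. Since $p\in\mathcal X$, we have $-p_i\ge|p|/N$. For small $\tau>0$, modify $\pi^*$ on the event that $i$ arrives second and $X_1\in[\theta,\theta+\tau]$. There, agent $i$ opens $a_2$, and later agents get the better of the two arms.

This event has probability $\Theta(\tau)$. On it, expected welfare falls by at most $N\tau$, while $i$'s expected reward falls by at least $\theta-\mu_2>0$. Thus $\ell\le c_1\tau^2$ and $b_i\le-c_2\tau$, for constants $c_1,c_2>0$. The other agents are treated symmetrically, so $p\cdot b=\frac N{N-1}p_ib_i$. It follows that
$$H(p)\ge c_2\tau|p|/N-c_1\tau^2.$$
Taking $\tau$ to be a small multiple of $|p|$ proves the claim.

Now run Algorithm 1 with $k=c/2$, $h=1$ and small $\rho$, replacing $\pi_p$ by any policy attaining $H(p)$. In place of (5), use $p\cdot b\ge H(p)\ge2k|p|^2$ and $|\xi|^2\le N$. Steps 1 and 2 of Theorem 1 then give loss $O(\ln T)$ and expected envy $O(1)$.

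For the cap, use the algorithm of Section 5.1 with $a=\eta=1$. Step 3 and Proposition 4 are unchanged. In Step 4, expression (10) is $O(C^{-2})$ simply because $H\ge0$. ∎

## 8 Discussion and Future Work

Exploration creates envy, and with three or more agents it also provides a cheap way to repay it. A system that cannot influence arrivals can still treat its users almost equally, by adjusting exploration decisions about which it is nearly indifferent. The two-agent case hides this possibility, because its only discretionary exploration has no beneficiary.

Our results are asymptotic for a fixed instance, and we do not bound how large $T$ or $C$ must be in terms of $N$. They assume known distributions, and learning the thresholds could change the constant in front of $\ln T$. They also rely on reward densities. With discrete rewards, nearly indifferent decisions may never occur, while exact ties may make some transfers free. Classifying these instances remains open. Finally, some users habitually arrive early, and it would be useful to know how much of this persistent disadvantage exploration can repay.

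## A Omitted Proofs from Section 3

*Proof of Proposition 3.* By Proposition 1 and (4) at $p=0$, we have $\ell(\pi)=\mathbb E[D]$, where
$$D=\sum_{j=1}^J\Big(g_j(M_{j-1})^+-\mathbb 1\{j\text{ opened}\}\,g_{q_j}(M_{j-1})\Big)+\sum_{q\text{ repeats an arm}}(v_{q-1}-r_{(q)}).$$
Every summand is nonnegative. Define
$$\zeta=\min\Big\{\frac{m_0}4,\ \min_{j\le J}|g_j(M_{j-1})|,\ \min_{i\ne j}|X_i-X_j|\Big\}.$$
This variable is positive almost surely, and its law does not depend on $\pi$.

Run $\pi$ and $\pi_0$ on the same values and arrival order. If they ever differ, consider the first such session $q$. There are three cases.

- **Only $\pi_0$ opens an arm.** That arm is $a_q$, and $g_q(M_{q-1})>0$. Whether $\pi$ opens it later or never, (2) shows that summand $q$ of the first sum is at least $\zeta$.
- **Only $\pi$ opens an arm, say $a_j$.** Then $g_q(M_{j-1})\le g_j(M_{j-1})\le0$, so summand $j$ of the first sum is at least $\zeta$.
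- **Both repeat an arm.** Then $\pi$ repeats an inferior one, so the second sum is at least $\zeta$.

The runs therefore differ with probability at most $\Pr(D\ge\zeta)\le\Pr(\zeta\le\tau)+\ell(\pi)/\tau$, for every $\tau>0$. Let $\ell(\pi)\to0$ and then $\tau\to0$. Since $\xi$ is bounded, $S(\pi)\to S(\pi_0)$ uniformly. ∎

## B Omitted Proofs from Section 5

*Proof of Proposition 4.* We first describe how to *lift* an agent $i$. A lift consists of attempts $n=1,2,\dots$. Attempt $n$ waits for a round in which $i$ is not first and $X_1\le1/(8n^2)$. In that round, $i$ receives $a_2$. Every other pull during the lift is $a_1$. The lift ends once $i$'s net gain relative to the other agents reaches $\frac12$.

Attempt $n$ changes this gain by $X_2-X_1\in[-1/(8n^2),1]$. As $\sum_n1/(8n^2)<\frac14$, the gain always lies in $(-\frac14,\frac32)$, and any draw $X_2\ge\frac34$ ends the lift. The number of attempts thus has a geometric tail. The density of $X_1$ is bounded below, so attempt $n$ takes $O(n^2)$ expected rounds. Hence a lift takes $O(1)$ expected rounds.

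To reset, repeatedly lift a poorest agent until a lift ends with envy at most $2$. The lifted agent starts more than $2$ below the richest, so she never overtakes her. Differences among the other agents do not change. Consequently, envy rises by less than $\frac14$ during a lift, and is no higher at its end than at its start.

Each lift reduces $\sum_j(\max_iR_i-R_j)$ by at least $\frac12$. This sum starts at most $NE$, so there are at most $2NE$ lifts. ∎

## C Omitted Proofs from Section 6

*Proof of Theorem 5.* Write $e=R_1-R_2$, and fix a small $\varepsilon>0$.

**Lower bound.** Let $\Phi(e)=e^2/(2C)$. For $|e|\le C$, inequality (11) gives $\ell+\frac eC\mathbb E[\Delta]\ge0$. Hence, for large $C$,
$$(1+\varepsilon)\ell+\mathbb E[\Phi(e+\Delta)-\Phi(e)]\ge\varepsilon\ell+\frac{\mathbb E[\Delta^2]}{2C}\ge\frac{\sigma^2-\varepsilon}C.$$
The last step follows from Proposition 3 when $\ell$ is below a suitable constant, and from the term $\varepsilon\ell$ otherwise. Averaging over rounds gives $(1+\varepsilon)P(C)\ge(\sigma^2-\varepsilon)/C$.

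**Upper bound.** Let $C_1=(1-2\varepsilon)C$ and $C_2=(1-\varepsilon)C$, and now set
$$\Phi(e)=\frac{e^2}{2C_1}+C^{-3/2}\big((|e|-C_2-1)^+\big)^3.$$
The algorithm has three kinds of moves. For each, we bound the expected loss plus the expected change in $\Phi$, assuming $C$ is large.

- **If $|e|\le C_2$,** play $\pi_0$. The total is $\sigma^2/C_1$.
- **If $C_2<|e|\le C-2$,** play $\pi_0$, except that the richer agent always receives $a_1$. Then $\ell=m(\mu)/2$ and $\mathbb E[\Delta]=-\ell\operatorname{sign}(e)$. Here $|\Phi'(e)|\ge C_2/C_1>1$, and $\Phi''=O(C^{-1/2})$ on $[-C,C]$. The total is at most $\ell(1-C_2/C_1)+O(C^{-1/2})\le0$.
- **If $|e|>C-2$,** reset. At this point $|e|\le C-1$, so the cap is respected. The potential drops by order $C^{3/2}$ and the expected loss is $O(C)$, so the total is nonpositive.

Summing over moves as in Step 5 of Section 5.1 gives $P(C)\le\sigma^2/C_1$. Let $C\to\infty$ and then $\varepsilon\to0$ in both bounds. ∎
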